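# Facilitating Many-to-One Allocations: The Complexity of Demands One, Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation facilitator, as introduced by Trabelsi, Adiga, Aumann, Kraus and Ravi, asks agents to relax restrictions so that a platform can allocate more resources. It must harm no agent and benefit those who comply. Their polynomial algorithms for unit demands are stated to extend to agents who demand several resources. We show that this extension fails, and determine the complexity of each of their variants. (i) If an agent counts as served once it receives one resource, then optimizing under the strong no-harm guarantee is polynomial for demand one, NP-complete for demands up to two, and $\Sigma_2^p$-complete as soon as one agent may demand three. (ii) If an agent must receive its whole demand, then both variants with the weak benefit guarantee are NP-complete from demand two on. The remaining variants are polynomial. (iii) In setting (i), their method of duplicating agents attains half of the optimal allocation size. Unless P = NP, no polynomial algorithm attains a larger constant fraction for all demands.

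## 1 Introduction

Users of an allocation platform often need more than one resource. A course, for example, may need several classrooms for an exam. The platform collects the acceptable course–classroom pairs and returns some maximum allocation. An administrator cannot dictate this allocation, but can ask instructors to accept additional rooms.

Trabelsi et al. [14] call such an administrator a *facilitator* and impose two requirements on its advice. An agent that was certain to be served must remain so (*no harm*). An agent that follows the advice must become certain to be served (*benefit*). Each requirement has a weak form, which assumes full compliance, and a strong form, which holds whichever requests are refused. They study three combinations, denoted WNH-WB, SNH-WB and SNH-SB.

A strong guarantee quantifies over exponentially many patterns of refusal, yet the one-to-one problems are polynomial. Theorem 3 of [14] states that all three remain polynomial for arbitrary demands, by replacing each agent with unit-demand copies. We ask how far tractability actually extends.

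With larger demands, "served" has two natural readings. The definition in [14] concerns agents that participate in every maximum allocation, that is, receive at least one resource. We call this the *participation* reading. The proof of their Theorem 3 reasons about all copies of an agent being matched, which suggests the *full-service* reading. We treat both. In each, duplication gives a wrong answer on a small instance, and two of the three problems are NP-hard.

**Summary of Contributions.**

(a) *A complete classification.* The table gives the complexity of the decision problem when all demands are at most $\Delta$. Its last column also covers unbounded demands. The upper bounds allow a budget on the number or total cost of requests. The lower bounds need no budget.

| Reading | Guarantee | $\Delta=1$ | $\Delta=2$ | $\Delta\ge3$ |
|---|---|---|---|---|
| Participation | SNH-SB, SNH-WB | P | NP-complete | $\Sigma_2^p$-complete |
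| Participation | WNH-WB | P | P | P |
| Full service | SNH-WB, WNH-WB | P | NP-complete | NP-complete |
| Full service | SNH-SB | P | P | P |

(b) *The step from two to three.* In the participation reading, if minimal advice can fail an agent of demand two, then two refusals suffice to make it fail. A single agent of demand three makes even checking given minimal advice coNP-complete. Finding the best advice then has no polynomial-time reduction to SAT or integer programming, unless the polynomial hierarchy collapses.

(c) *Approximation.* Consider the participation reading with strong no harm. The *increase* in allocation size is NP-hard to approximate within $(|X|+|Y|)^{1-\varepsilon}$ already for demand two, where $X$ and $Y$ are the agents and resources. For the allocation size itself, with unrestricted demands, the best polynomial-time constant ratio is exactly $1/2$ unless P = NP.

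## 2 Related Work

**Advice on allocation platforms.** The model and the one-to-one problems are due to Trabelsi et al. [14], the work closest to ours. We use two of their ideas: restricting attention to minimal relaxations, and showing that each edge of a minimal SNH-SB relaxation adds one to the allocation [14, Lemma 2]. The second survives in the full-service reading and fails in the participation reading. Earlier papers treat advice for one agent [13] and for multi-round matchings [15], without these participation guarantees.

**Matchings under edge failures.** Adjiashvili et al. [1] and Hommelsheim et al. [7] prove hardness of choosing cheap edges so that a perfect matching survives a failure. There, an extra edge never makes a solution infeasible. Here it can, and hardness arises without costs.

**Problems with two levels.** Buchheim et al. [2] show that it is NP-hard for a leader to make a follower's optimal matching use or avoid a given edge. Grüne and Wulf [6] derive $\Sigma_2^p$-completeness for min-max versions of many NP-hard problems. Our platform solves a polynomial problem, so both levels of hardness must come from the guarantee. Our reductions use the classical device of a path that picks one literal from each clause, as in Gabow et al. [5].

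## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**The setting.** An instance has agents $X$, resources $Y$, positive integer demands $d(x)$, and disjoint sets $E,E_R\subseteq X\times Y$ of *compatible* and *relaxable* edges. A *relaxation* is a set $\hat E\subseteq E_R$. Its cost is the sum of given positive rationals $\rho(e)$ over its edges. Taking $\rho\equiv1$ gives the size aggregation of [14].

**Allocations.** An *allocation* in an edge set $H$ is a set $M\subseteq H$ that uses each resource at most once and gives each agent $x$ a number $M(x)\le d(x)$ of resources. The maximum size of an allocation is $\mu(H)$. The *gain* of $\hat E$ is $\mu(E\cup\hat E)-\mu(E)$.

Allocations are the integral flows in the usual network. It has arcs $\sigma\to x$ of capacity $d(x)$, unit arcs $x\to y$ for $(x,y)\in H$, and unit arcs $y\to\tau$.

**Guaranteed agents.** Put $q(x)=1$ in the participation reading and $q(x)=d(x)$ in the full-service reading. Let
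$$\Gamma(H)=\{x: M(x)\ge q(x)\text{ for every maximum allocation }M\text{ in }H\}.$$
Membership is decided by a minimum-cost maximum flow that charges only the arc $\sigma\to x$.

**Minimal and additive relaxations.** A relaxation $\hat E$ is *minimal* if deleting any of its edges lowers $\mu(E\cup\hat E)$. Equivalently, every maximum allocation in $E\cup\hat E$ contains $\hat E$. It is *additive* if its gain equals $|\hat E|$.

### 3.2 Participation Guarantees

For $F\subseteq\hat E$, consider the conditions
$$\text{no harm: }\ \Gamma(E)\subseteq\Gamma(E\cup F),\qquad \text{benefit: }\ X(F)\subseteq\Gamma(E\cup F),$$
where $X(F)$ is the set of agents incident to $F$. The weak guarantees WNH and WB require the respective condition for $F=\hat E$. The strong guarantees SNH and SB require it for every $F\subseteq\hat E$. We call the edges of $\hat E\setminus F$ *refused*.

### 3.3 Problem Statement

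**Definition 1.** Fix a reading and one of WNH-WB, SNH-WB and SNH-SB. Given an instance and a bound $\beta$, maximize $\mu(E\cup\hat E)$ over relaxations that have this guarantee and cost at most $\beta$. The decision problem asks whether a given value can be reached.

Every variant is in $\Sigma_2^p$: guess $\hat E$ and test the conditions for all $F$. In our examples and lower bounds, $\beta$ is large enough to pay for all of $E_R$.

### 3.4 Two examples

The examples show why duplicating agents [14, Algorithm 2] does not solve SNH-SB.

*Participation.* Agents $a$ and $b$ have demand two, and each is compatible with a private resource. Also $(b,y)\in E$ and $E_R=\{(a,y),(b,z)\}$. Both agents are always served, so $E_R$ is SNH-SB and has gain one. Neither edge has positive gain alone, and duplication returns the empty relaxation.

*Full service.* There is one agent of demand two, one resource, and one relaxable edge. Duplication recommends this edge because it serves one copy. The agent itself is not fully served.

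## 4 Algorithmic Solutions

### 4.1 The polynomial cases

**Theorem 1.** *The following problems are solvable in polynomial time:*

1. *WNH-WB in the participation reading, for arbitrary demands;*
2. *SNH-SB in the full-service reading, for arbitrary demands;*
3. *SNH-WB for unit demands.*

The readings agree for unit demands, so this gives every polynomial entry of the table. We use two lemmas, valid in both readings.

**Lemma 1.** *(a) Every relaxation contains a minimal one with the same gain, which inherits each of its guarantees. (b) Every minimal relaxation is WNH. In the participation reading it is also WB.*

**Proof of Lemma 1.** (a) Delete edges as long as the gain is unchanged. Strong guarantees pass to subsets. Weak guarantees persist because the family of maximum allocations only shrinks.

(b) Let $M$ be maximum in $E\cup\hat E$. It contains $\hat E$, which proves the assertion about WB. Choose a maximum allocation $M_0$ in $E$ minimizing $|M_0\triangle M|$. It suffices to show $M(x)\ge M_0(x)$ for every $x$.

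Suppose $M(x)<M_0(x)$. Then $M_0\triangle M$ contains an alternating path $P$ that leaves $x$ by an edge of $M_0$. It ends at a resource unused by $M$, or at an agent $x'$ with $M(x')>M_0(x')$. The first case would augment $M$. In the second, $M\triangle P$ is maximum and so contains $\hat E$. Hence $P\subseteq E$, and $M_0\triangle P$ contradicts the choice of $M_0$. ∎

**Lemma 2.** *An additive relaxation $\hat E$ is SNH. It is SB if $x\in\Gamma(E+e)$ for every $e=(x,y)\in\hat E$, a condition that always holds in the participation reading. A largest additive relaxation of cost at most $\beta$ can be found in polynomial time.*

**Proof of Lemma 2.** One edge changes $\mu$ by at most one, so subsets of $\hat E$ are additive. Let $F'\subseteq F\subseteq\hat E$. Deleting $F\setminus F'$ from a maximum allocation in $E\cup F$ leaves a maximum allocation in $E\cup F'$. Thus $\Gamma(E\cup F')\subseteq\Gamma(E\cup F)$. Taking $F'$ empty gives SNH, and taking singletons gives SB under the stated condition. Every maximum allocation in $E+e$ contains $e$, so the condition holds for participation.

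For each $j$, use minimum-cost flow to find an allocation of size $\mu(E)+j$ in $E\cup E_R$ that minimizes first the number of relaxable edges and then their cost. That number is at least $j$. It equals $j$ exactly when an additive relaxation of size $j$ exists, and then we have found a cheapest one. ∎

**Proof of Theorem 1.** (1) By minimum-cost flow, find a largest allocation in $E\cup E_R$ whose relaxable edges cost at most $\beta$. No feasible relaxation does better. Reduce these edges to a minimal relaxation and apply Lemma 1.

(2) We show that every minimal SB relaxation $\hat E$ is additive. By induction, it suffices to show that $\hat E-e$ is minimal for each $e\in\hat E$.

Let $M$ be maximum in $H=E\cup\hat E$. Suppose that $\mu(H-e-e')=|M|-1$ for distinct edges $e=(x,y)$ and $e'=(x',y')$ of $\hat E$. Augment $M-e-e'$ once within $H-e-e'$. The result is maximum in both $H-e$ and $H-e'$, so by SB it fully serves $x$ and $x'$. But we removed two resources from these agents, even if $x=x'$, and an augmentation restores at most one. This is a contradiction.

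It therefore suffices to discard every $e=(x,y)$ with $x\notin\Gamma(E+e)$, which no SB relaxation can contain, and apply Lemma 2.

(3) See the Technical Appendix. ∎

### 4.2 Two refusals suffice for demand two

**Theorem 2.** *All three decision problems are in NP in the participation reading with demands at most two, and in the full-service reading with arbitrary demands.*

The certificate is a minimal relaxation. The next lemma makes it checkable.

**Lemma 3.** *Let $\hat E$ be minimal, let $F\subseteq\hat E$, and let $g\notin\Gamma(E\cup F)$ be an agent with $\kappa:=d(g)-q(g)+1\le2$. Then $g\notin\Gamma(E\cup F')$ for some $F'$ with $F\subseteq F'\subseteq\hat E$ and $|\hat E\setminus F'|\le\kappa$.*

**Proof of Lemma 3.** Choose an inclusion-maximal $F'$ between $F$ and $\hat E$ with $g\notin\Gamma(E\cup F')$. Write $H_0=E\cup F'$, $H=E\cup\hat E$ and $K=\hat E\setminus F'$. We may assume $|K|\ge2$.

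Take a maximum allocation $M$ in $H_0$ with $M(g)<q(g)$, and let $R$ be its residual network. Let $Z$ be the set of vertices reachable from $\sigma$ in $R$, and $W$ the set of vertices that reach $\tau$. These sets are disjoint.

For $e=(x,y)\in K$ we have $g\in\Gamma(H_0+e)$. So $M$ is not maximum in $H_0+e$, which gives $x\in Z$ and $y\in W$. Every simple $\sigma$–$x$ path in $R$ extends through $e$ and $W$ to an augmenting path. Augmenting along it gives a maximum allocation in $H_0+e$, which must serve $g$. Hence the path begins with $\sigma\to g$, and $M(g)=q(g)-1$.

Consequently every simple $\sigma$–$\tau$ path in $R+K$ begins with $\sigma\to g$, an arc of residual capacity $\kappa$. So $\mu(H)-\mu(H_0)\le\kappa$. On the other hand, minimality and $|K|\ge2$ give $\mu(H)>\mu(H_0+e)>\mu(H_0)$. Therefore $\mu(H)-\mu(H_0)=\kappa=2$.

Define two matroids on $K$. A set is independent in $\mathcal M_1$ if a flow from $\sigma$ in $R$ can supply one unit for each of its arcs, delivered at that arc's tail. It is independent in $\mathcal M_2$ if a flow in $R$ can carry one unit from the head of each of its arcs to $\tau$. Sets of terminals that can be supplied simultaneously in an integer-capacity network form a matroid, called a gammoid [9, 10].

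Neither matroid has a loop. Both have rank at least two: split a flow of value two in $R+K$ into two paths, and take their first, respectively last, arcs in $K$.

The matroids have a common independent pair. Indeed, let $\{e_1,e_2\}$ be independent in $\mathcal M_1$. If these elements are parallel in $\mathcal M_2$, choose $e_3$ outside their parallel class there. In $\mathcal M_1$, the element $e_3$ is parallel to at most one of $e_1,e_2$. Pair it with one to which it is not parallel.

Let $\{e,e'\}$ be a common independent pair. Its two flows can be taken inside $Z$ and $W$, so they combine into a flow of value two in $R+e+e'$. Thus $\mu(H_0+e+e')=\mu(H)$, and minimality gives $K=\{e,e'\}$. ∎

**Proof of Theorem 2.** By Lemma 1 we may guess a minimal $\hat E$. Its minimality, cost, gain and weak guarantees are easy to check. Every agent has $\kappa\le2$. By Lemma 3, and since $X(F)\subseteq X(F')$, each strong guarantee need only be tested on sets with at most two refused edges. ∎

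## 5 Lower Bounds

Sections 5.1–5.3 concern the participation reading. In each construction, some agents are designated as *guards*. A relaxation $\hat E$ is *safe* if every guard belongs to $\Gamma(E\cup F)$ for every $F\subseteq\hat E$. To *shield* an agent is to raise its demand by one and make it compatible with a new resource that has no other edge.

**Lemma 4.** *Suppose that every guard is in $\Gamma(E)$ and has no relaxable edge. Shield all other agents. Then the gain of every relaxation is unchanged. Each of SNH-SB and SNH-WB holds in the new instance exactly when the relaxation is safe in the old one.*

**Proof of Lemma 4.** Fix $F$, and let $k$ agents be shielded. Adding their private edges to an old allocation increases its size by $k$. Conversely, given a new allocation, remove from each shielded agent its private edge if that is used, and otherwise one of its edges if it has any. This yields an old allocation and loses at most $k$ edges.

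So $\mu$ grows by exactly $k$, and both operations take maximum allocations to maximum allocations. Neither changes what a guard receives. Finally, shielded agents are always guaranteed, since one that received nothing could take its private resource. ∎

### 5.1 Demand three

**Theorem 3.** *In the participation reading, SNH-SB and SNH-WB are $\Sigma_2^p$-complete, even when one agent has demand three and all others have demand two. For such instances, testing whether a given minimal relaxation is SNH is coNP-complete.*

We reduce from the following $\Sigma_2^p$-complete problem [11, 12]. The input is a CNF formula $\varphi$ with variables $z_1,\dots,z_n$ and nonempty clauses $C_1,\dots,C_m$, where $n,m\ge1$, together with a set $I\subseteq\{1,\dots,n\}$. Is there an assignment to the variables indexed by $I$ that has no extension satisfying $\varphi$?

To allocate every resource, the facilitator will have to commit to an assignment on $I$. A harmful pattern of refusals will encode a satisfying extension.

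**The construction.** Put $N=n+m$. The resources are:

- $t_s,t_w,h_s,h_w$ and $r_1,\dots,r_{N+1}$;
- $y_i,y_i'$ for each $i\le n$;
- $p_\ell$ for each literal $\ell$;
- $c_{j,\ell}$ for each $j\le m$ and $\ell\in C_j$.

The only guard is $g$, with demand three. Before shielding, all other agents have demand one.

| Agent | Compatible with | May relax to |
|---|---|---|
| $g$ | $t_s,\ t_w,\ r_{N+1}$ | none |
| $s$ | $t_s$, all $y_i$ and $y_i'$ | $h_s$ |
| $u_i$, for $i\le n$ | $y_i$, and also $y_i'$ if $i\notin I$ | $r_i$ |
| $a_\ell$, for $\ell\in\{z_i,\bar z_i\}$ | $p_\ell$, all $c_{j,\ell}$ with $\ell\in C_j$ | $y_i,\ y_i'$ |
| $b_\ell$, for $\ell\in\{z_i,\bar z_i\}$ | $r_{i+1}$ | $p_\ell$ |
| $u_{n+j}$, for $j\le m$ | $h_w$, all $c_{j,\ell}$ with $\ell\in C_j$ | $r_{n+j}$ |
| $o_{j,\ell}$, for $\ell\in C_j$ | $r_{n+j+1}$ | $c_{j,\ell}$ |
| $w$ | $t_w$ | $h_w$ |

For an assignment $\pi$ to all variables, let $\hat E_\pi$ contain one relaxable edge of each unit-demand agent. For $a_\ell$, this is the edge to $y_i$ if $\pi$ makes $\ell$ true, and to $y_i'$ otherwise. The resource on an agent's edge in $\hat E_\pi$ is its *home*.

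**Lemma 5.** *The construction has the following properties.*

1. *A relaxation allows all resources to be allocated if and only if it contains some $\hat E_\pi$.*
2. *If some satisfying assignment agrees with $\pi$ on $I$, then $\hat E_\pi$ is not safe.*
3. *If $\hat E_\pi$ is not safe, then some satisfying assignment agrees with $\pi$ on $I$.*
4. *$g\in\Gamma(E)$.*

**Proof of Lemma 5(1).** The edges of $\hat E_\pi$ and the three edges of $g$ allocate everything. Conversely, take an allocation that uses all resources, and inspect them in this order:

- $h_s$;
- for $i=1,\dots,n$: first $r_i$, then $y_i,y_i'$, then $p_{z_i},p_{\bar z_i}$;
- for $j=1,\dots,m$: first $r_{n+j}$, then all $c_{j,\ell}$;
- $h_w$.

By induction, when a resource is inspected, every agent compatible with it already holds an earlier resource. So all these resources are assigned through relaxable edges, and those edges form some $\hat E_\pi$. ∎

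**Proof of Lemma 5(2).** Let $\ell_i$ be the literal of $z_i$ that is true in the satisfying assignment, and choose a true literal $\lambda_j\in C_j$. Obtain $F$ from $\hat E_\pi$ by letting $s$, $w$, and all $u_k$, $a_{\ell_i}$, $b_{\ell_i}$ and $o_{j,\lambda_j}$ refuse. Allocate as follows:

- $s$ receives $t_s$, and $w$ receives $t_w$;
- $u_i$ receives the home of $a_{\ell_i}$, agent $a_{\ell_i}$ receives $p_{\ell_i}$, and $b_{\ell_i}$ receives $r_{i+1}$;
- $u_{n+j}$ receives $c_{j,\lambda_j}$, and $o_{j,\lambda_j}$ receives $r_{n+j+1}$;
- every other unit-demand agent receives its home.

For $i\in I$ the home of $a_{\ell_i}$ is $y_i$, so this allocation lies in $E\cup F$. It has size $|Y|-3$ and gives $g$ nothing.

Now consider the $N+3$ resources
$$h_s,\quad h_w,\quad r_1,\quad p_{\ell_i}\ (i\le n),\quad c_{j,\lambda_j}\ (j\le m).$$
Their only neighbors in $E\cup F$ are the $N$ unit-demand agents $a_{\ell_i}$ and $u_{n+j}$. Every allocation therefore leaves at least three resources unused, and ours is maximum. ∎

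**Proof of Lemma 5(3) and (4).** Suppose $F\subseteq\hat E_\pi$ and a maximum allocation $M$ in $E\cup F$ gives $g$ nothing. Let $Z$ and $A$ be the sets of agents and resources reachable from $g$ by $M$-alternating paths. Every neighbor of an agent of $Z$ lies in $A$. Since there is no augmenting path, *every resource of $A$ is held by an agent of $Z\setminus\{g\}$.*

In particular, $s$ holds $t_s$, $w$ holds $t_w$, and all $y_i,y_i'$ lie in $A$. We use three terms.

- An agent is *settled* if it lies in $Z$ and holds its home.
- *Stage* $i\le n$ consists of $a_{z_i},a_{\bar z_i},b_{z_i},b_{\bar z_i}$. Stage $n+j$ consists of the agents $o_{j,\ell}$.
- Agent $a_\ell$ *jumps into stage $n+j$* if it lies in $Z$ and holds $c_{j,\ell}$.

*Step 1. For each $i$, at least one of $a_{z_i},a_{\bar z_i}$ is settled. If $i\in I$, the one whose home is $y_i'$ is settled.*

Each of $y_i,y_i'\in A$ is held by $u_i$ or by the agent whose home it is. Agent $u_i$ holds at most one of them, and it cannot hold $y_i'$ when $i\in I$.

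Step 1 forces $F\ne\emptyset$, which proves part (4).

*Step 2. If all agents of stage $k$ are settled, then $k<N$ and $u_{k+1}$ is settled.*

Some agent of the stage is compatible with $r_{k+1}$, so $r_{k+1}\in A$. Its only neighbor outside the stage is $u_{k+1}$ if $k<N$, and $g$ if $k=N$.

*Step 3. If $u_k\in Z$ holds $r_k$ or $h_w$, and nobody jumps into stage $k$, then all agents of stage $k$ are settled.*

Let $k\le n$. Since $u_k$ holds neither $y_k$ nor $y_k'$, both agents $a_\ell$ of the stage are settled. So both resources $p_\ell$ lie in $A$, and only the agents $b_\ell$ can hold them.

Let $k=n+j$. Each $c_{j,\ell}$ lies in $A$, as a neighbor of $u_k$. Its holder is in $Z$ and is neither $u_k$ nor $a_\ell$. So the holder is $o_{j,\ell}$.

*Step 4. At most one agent jumps. If one does, then $u_{n+1}$ is settled.*

Let $i$ be the first stage containing a jumping agent $a_\ell$. By Step 1, $a_{\bar\ell}$ is settled. Thus $p_\ell,p_{\bar\ell}\in A$, and they must be held by $b_\ell,b_{\bar\ell}$. It follows that $r_{i+1}\in A$ and that $u_{i+1}$ is settled. By Steps 3 and 2, all agents of stages $i+1,\dots,n$ are settled, and so is $u_{n+1}$. In particular nobody else jumps.

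*Step 5. $h_w\notin A$.*

Otherwise $h_w$ is held by some $u_k\in Z$ with $k>n$. If nobody jumped into stages $k,\dots,N$, then Steps 3 and 2 would settle all of stage $N$, which Step 2 forbids. So the unique jump goes into a stage numbered at least $k$. By Step 4, $u_{n+1}$ is settled. Applying Steps 3 and 2 to stages $n+1,\dots,k-1$ shows that $u_k$ is settled. This contradicts the fact that it holds $h_w$.

*Conclusion.* By Step 5, no $u_{n+j}$ lies in $Z$. By Step 4, nobody jumps. Hence a resource $c_{j,\ell}\in A$ can only be held by $o_{j,\ell}$.

If all resources $c_{j,\ell}$ of some clause were in $A$, all of stage $n+j$ would be settled. Step 2 would then give $j<m$ and $u_{n+j+1}\in Z$, which is impossible. So every clause has a literal $\ell$ with $c_{j,\ell}\notin A$, and therefore $a_\ell\notin Z$.

The set $T=\{\ell:a_\ell\notin Z\}$ thus meets every clause. By Step 1 it contains no complementary pair, and for $i\in I$ it does not contain the literal of $z_i$ that $\pi$ makes false. Hence $T$ extends to a satisfying assignment that agrees with $\pi$ on $I$. ∎

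**Proof of Theorem 3.** Safety passes to subsets. By Lemma 5(1)–(3), a safe relaxation of gain $|Y|-\mu(E)$ exists exactly when some assignment on $I$ has no satisfying extension. By Lemma 5(4), Lemma 4 applies, and shielding gives the stated demands.

For the last assertion take $I=\emptyset$. Any $\hat E_\pi$ is minimal by Lemma 5(1), and it is safe exactly when $\varphi$ is unsatisfiable. A violating set $F$ witnesses membership in coNP. ∎

### 5.2 Demand two

**Theorem 4.** *In the participation reading with demands at most two, SNH-SB and SNH-WB are NP-complete. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimal gain within a factor $(|X|+|Y|)^{1-\varepsilon}$.*

**Proof of Theorem 4.** Membership is Theorem 2. For hardness, take a CNF formula with nonempty clauses $C_1,\dots,C_m$. Assume that these include $z_i\vee\bar z_i$ for every variable.

Make each literal a resource. Guard $g_i$ has demand two and is compatible with $z_i$ and $\bar z_i$. Add $L\ge2$ copies of the following *track*, sharing only the literal resources.

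- For each $j$ and $\ell\in C_j$ there is a resource $c_{j,\ell}$, and a unit-demand agent $o_{j,\ell}$ compatible with $c_{j,\ell}$ and $\ell$.
- A unit-demand starting agent has no compatible resource and may relax to any $c_{1,\ell}$.
- For $j<m$, agent $o_{j,\ell}$ may relax to any $c_{j+1,\ell'}$. Agent $o_{m,\ell}$ may relax to the track's end resource.

Let $M_0$ give the guards their literals and each $o_{j,\ell}$ its resource $c_{j,\ell}$. It uses everything but the end resources, so it is maximum in $E$.

Suppose $\ell$ is a literal of $z_i$ and $F$ has no edge to any copy of any $c_{j,\ell}$. Then $g_i\in\Gamma(E\cup F)$. Indeed, if a maximum allocation gave $g_i$ nothing, some $o_{j,\ell}$ would hold $\ell$. Its resource $c_{j,\ell}$ would be unused, giving an augmenting path. In particular all guards lie in $\Gamma(E)$.

If the formula is satisfiable, choose a true literal in each clause. In every track, request the edges that lead from the starting agent through these occurrences to the end resource. The gain is $L$. The preceding paragraph, applied to the false literals, proves safety.

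Conversely, let a safe relaxation have gain at least two. Then $M_0$ has two disjoint augmenting paths. Neither passes through a guard, which already holds both of its neighbors. So they run through two different tracks, and each selects one literal from every clause.

Suppose one path selects $z_i$ and the other selects $\bar z_i$. Let $F$ consist of the relaxable edges on the paths before these two occurrences. No end resource has an edge in $E\cup F$, so $M_0$ is still maximum. Shift along the two initial segments and give $z_i,\bar z_i$ to the two occurrence agents. This maximum allocation gives $g_i$ nothing, contradicting safety.

The second path selects a literal from each clause $z_i\vee\bar z_i$. So the first cannot select both literals of a variable, and the formula is satisfiable.

The optimal gain is therefore either $L$ or at most one. After shielding, the instance has at most $cL$ vertices, where $c$ is polynomial in the formula size. Choosing $L=\lceil c^{1/\varepsilon}\rceil+1$ gives $L>(cL)^{1-\varepsilon}$. ∎

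### 5.3 The approximation threshold for allocation size

By [14, Lemma 2], minimal SNH-SB relaxations of the duplicated instance are additive. What duplication computes is therefore a largest additive relaxation. This has the best possible constant ratio.

**Theorem 5.** *Consider SNH-SB or SNH-WB in the participation reading. A largest additive relaxation within the bound is feasible and attains at least half the optimal allocation size. For every $\varepsilon>0$ there is a $\Delta$ such that attaining ratio $1/2+\varepsilon$ is NP-hard for demands at most $\Delta$.*

**Proof of Theorem 5.** Feasibility is Lemma 2. Let $\hat E$ be optimal. Extend a maximum allocation in $E$ to an inclusion-maximal allocation in $E\cup\hat E$. The added edges form an additive subset of $\hat E$, and a maximal allocation has at least half the maximum size.

For hardness we use the theorem of Dinur et al. [3]. Let $\alpha$ be the independence number of an $n$-vertex $k$-uniform hypergraph. For fixed $k\ge3$ and arbitrarily small fixed $\eta>0$, it is NP-hard to distinguish $\alpha\ge(1-\frac1{k-1}-\eta)n$ from $\alpha\le\eta n$.

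Let the hypergraph have $m\ge1$ hyperedges, and put $L=km$. Each hyperedge $e$ gets a guard of demand $k$, compatible with new resources $y_{e,v}$ for $v\in e$. Each vertex $v$ gets $L$ gadgets. A gadget has two agents $a,b$ of demand $k$, together with $k$ middle resources and $k$ end resources. Agent $b$ is compatible with the middle resources and with every $y_{e,v}$ for $e\ni v$, and may relax to the end resources. Agent $a$ has no compatible resource and may relax to the middle resources.

In $E$, all agents except the agents $a$ can be fully served at once, using all resources except the end resources.

Let $S$ be independent, and request all relaxable edges in the gadgets of $S$. The gain is $Lk|S|$. Each hyperedge $e$ has a vertex $v\notin S$. If, after any refusals, a maximum allocation gave its guard nothing, an agent $b$ of $v$ would hold $y_{e,v}$. One of that agent's middle resources would be unused, giving an augmenting path. So the relaxation is safe. Taking $S=\emptyset$ shows that all guards lie in $\Gamma(E)$.

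Conversely, given a safe relaxation, let $S$ contain the vertices for which some agent $a$ is asked to relax. The gain is at most $Lk|S|$. Suppose $S$ contains a hyperedge $e$. For each $v\in e$, keep one requested edge of an agent $a$ of $v$, and let all other edges be refused. Then $\mu$ is unchanged. Each such $a$ can take a middle resource while its partner $b$ takes $y_{e,v}$, leaving the guard with nothing. So $S$ is independent.

After shielding, demands are at most $k+1$ and the optimum is $L\bigl(n(k+2)+1+k\alpha\bigr)$. With $\eta\le1/k$, the ratio between the optima in the two cases is at most $(k+4)/(2k-1)$. This tends to $1/2$. ∎

### 5.4 Full service

**Theorem 6.** *In the full-service reading, SNH-WB and WNH-WB are NP-complete, even with demands at most two.*

**Proof of Theorem 6.** Membership is Theorem 2. Take a graph with $n$ vertices, $m$ edges and independence number $\alpha$. For each vertex $v$, an agent $b_v$ of demand two is compatible with $y_v$ and may relax to $y_v'$. For each edge $e$ and endpoint $v$, a unit-demand agent $a_{e,v}$ is compatible with $y_v$ and may relax to $t_e$. We show that both optima equal $n+m+\alpha$.

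Given an independent set $S$, choose an endpoint $v(e)$ of each edge, in $S$ whenever possible. Request all edges $(a_{e,v(e)},t_e)$, and the edges $(b_v,y_v')$ for $v\in S$. This relaxation is additive, hence SNH, and gives size $n+m+|S|$. Every maximum allocation contains it and uses every $y_v$. For $v\in S$, each $a_{e,v}$ holds $t_e$, so $y_v$ goes to $b_v$. Thus WB holds.

Conversely, given a WB relaxation, let $S$ contain the vertices $v$ for which $b_v$ is asked to relax. The allocation size is at most $n+m+|S|$. In every maximum allocation, $b_v$ holds $y_v$ for all $v\in S$. If an edge $e$ had both endpoints in $S$, one of its two agents $a_{e,v}$ would receive nothing. Transferring $y_v$ to that agent would violate WB. So $S$ is independent. ∎

## 6 Conclusion

Unit demand is the limit of polynomial solvability for four of the six many-to-one problems, unless P = NP. Under participation with strong no harm, there is a second boundary between demands two and three. Below it, minimal advice can be certified by testing pairs of refusals. Above it, certification itself is intractable. A facilitator that needs an exact polynomial algorithm can use weak guarantees of participation or strong guarantees of full service. The best approximation ratio for the allocation size at each fixed demand remains open.

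## Technical Appendix

### A. Additional Material for Section 4

Polynomial solvability of SNH-WB for unit demands is stated in [14, Theorem 2]. The idea there is never to approach a guaranteed agent. We give a proof because that rule alone is not sufficient.

For example, let $x_1,x_2$ be compatible with $y$, let $g$ be compatible with $y$ and $y'$, and let $x_3$ be compatible with nothing. Ask $x_1,x_2$ to accept one new resource each, and ask $x_3$ to accept $y'$. This relaxation is minimal and avoids $\Gamma(E)=\{g\}$. It harms $g$ if only $x_3$ complies.

**Proof of Theorem 1(3).** We use the following observation.

(∗) If a set $U$ of agents can be matched in $H$ to resources that have no $H$-neighbor outside $U$, then $U\subseteq\Gamma(H)$.

Indeed, any matching that misses an agent of $U$ can be enlarged by replacing its edges at $U$.

Let $C=\Gamma(E)$, and let $B$ be the set of resources with no $E$-neighbor outside $C$. By the Dulmage–Mendelsohn decomposition [4, 8], every maximum matching in $E$ matches $C$ into $B$. Obtain $E'$ from $E$ by deleting the edges between $C$ and $Y\setminus B$. Obtain $E_R'$ from $E_R$ by deleting the edges at $C$. The sets $E$ and $E'$ have the same maximum matchings.

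Apply the algorithm of part (1) to $(E',E_R')$. It yields a relaxation $\hat E$ and a matching $M\supseteq\hat E$ that is largest among matchings in $E'\cup E_R'$ within the bound. By WNH, $M$ covers $C$, and it matches $C$ into $B$.

For $F\subseteq\hat E$, let $U$ consist of $C$ and the agents with an $F$-edge into $B$. Then (∗) applies to $U$ in $E\cup F$. So $\hat E$ is SNH in the original instance. By Lemma 1 it contains an SNH-WB relaxation of value at least $|M|$.

For optimality, take any minimal SNH relaxation $\hat E^*$ within the bound, and a maximum matching $M^*$ in $H=E\cup\hat E^*$. Let $U$ be the smallest set that contains $C$ and every $H$-neighbor of each resource held in $M^*$ by a member of $U$. Each $x\in U$ starts a simple alternating path
$$x=x_0,y_1,x_1,\dots,y_k,x_k\in C\qquad(k\ge0),$$
where $x_i$ holds $y_i$.

If $x$ is unmatched, shifting along this path gives a maximum matching in $H$ that misses $x_k$. If $x$ is matched by an edge $e\in\hat E^*$, the same shift applied to $M^*-e$ gives a maximum matching in $H-e$ that misses $x_k$. Both contradict SNH.

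So $M^*$ matches all of $U$ by edges of $E$, and (∗) gives $U=C$. It follows that $M^*$ matches $C$ into $B$ by edges of $E$. Hence $M^*\subseteq E'\cup E_R'$, and $|M^*|\le|M|$. ∎
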